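\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\marg}{marg}
\DeclareMathOperator{\sign}{sign}

\title{On the Margin that a Random Projection Creates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a set of points is projected by a Gaussian matrix, and the image
turns out to have a partition with margin $\eps$ relative to its radius.
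We ask how much of this margin was there before the projection.
We prove that, with high probability, every such partition has relative margin
$\Omega\big(\eps^{3/2}/\sqrt{\log(2/\eps)}\big)$ on the original set,
whatever its size and dimension. This is sharp, including the logarithm.
We also find the optimal dependence on the number of points, and show that
changing an exponentially small fraction of the labels restores margin
$\Omega(\eps)$.
\end{abstract}

\section{Introduction}
\label{sec:int}

A robust concept, in the terminology of Arriaga and Vempala~\cite{AV}, is a
partition of a set of points by a hyperplane that is far from all of them.
Such concepts are easy to learn: Novikoff~\cite{Nov} showed that the perceptron
makes at most $1/\eps^2$ updates, where $\eps$ is the ratio between the margin
and the radius of the data. They also survive random projections, provided that
the target dimension grows with the number of points.

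\medskip

\begin{defn}
Let $\cX \subset \RR^d$ be finite, with radius
$R(\cX)=\max_{x\in\cX}\|x\|>0$. The margin of a map $Y:\cX\to\{\pm1\}$ is
\[
\marg(\cX,Y)=\max_{\|w\|\le 1}\ \min_{x\in\cX}\ Y(x)\, w\cdot x .
\]
We call $Y$ an $\eps$-partition of $\cX$ if $\marg(\cX,Y)\ge\eps R(\cX)$.
For a matrix $A$, we define $R(A\cX)$, $\marg(A\cX,Y)$ and $\eps$-partitions of
$A\cX$ in the same way, with $Ax$ in place of $x$.
\end{defn}

Throughout, $A$ is a $k\times d$ matrix with independent $N(0,1)$ entries,
$n=|\cX|$, and $\eps\in(0,1]$.

Moran, Nachum, Panasoff and Yehudayoff~\cite[Theorem 6.3]{MNPY}, following
Ben-David, Eiron and Simon~\cite{BES}, derived a two-sided dimension reduction
from the perceptron's compression. If $k\ge C\log(n)/\eps^4$, then with high
probability all robust concepts of $\cX$ are robust in $A\cX$, and all robust
concepts of $A\cX$ are robust in $\cX$, with a constant factor loss in
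$\eps$.\footnote{In \cite{MNPY} the set $\cX$ has radius $1$, and margins in the
image are not divided by its radius. When $\log n=O(k)$, the radius of
$A\cX/\sqrt k$ is $\Theta(1)$ with high probability, so the two conventions agree
up to constants. Theorems~\ref{thm:abs} and~\ref{thm:correct} below do not
divide by the radius of the image.}
The first half says that the projection destroys nothing. The second says that
it invents nothing. The second half is the relevant one when we project
unlabelled data and then search the image for a well-separated partition, since
the partition is then chosen after seeing~$A$.

The first half must depend on $n$. For example, every vertex of a regular
simplex is far from the convex hull of the others, but when $k\ll\log n$ most
vertices are projected into the interior of the image. Does the second half
depend on $n$ as well? That is, can a random projection of a large enough set
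create a robust concept out of a partition with arbitrarily small margin?

\subsubsection*{Overview}

We show that it cannot, and determine how much margin can be created.
The answer is expressed by
\begin{equation}
\label{eq:lambda}
\lambda=\frac1\eps\,\min\Big\{1,\sqrt{\frac{\log(2n)}{k}}\Big\}
\qquad\text{and}\qquad
F(\lambda)=\sqrt{(1+\lambda)\log(2+\lambda)} .
\end{equation}
We describe the results, together with related work, in three parts.

\textbf{(i) Lifting robust concepts (Sections~\ref{sec:one} and~\ref{sec:lift}).}
Most work on margins under random projections concerns a labelling that is fixed
in advance (e.g.~\cite{AV,Shi}). Paul et al.~\cite{Paul} preserve the margin in
both directions when $k$ exceeds the rank of the data.
Bangachev et al.~\cite{BBKP} recently showed that dimension $O(\log(n)/\eps^2)$
suffices to preserve all $\eps$-partitions at once.
The strongest two-sided bound we know is as follows.
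The margin of $Y$ is the distance from the origin to the convex hull of the
points $Y(x)x$. Hence Gordon's theorem and its refinements~\cite{Gordon,LMPV},
applied to the convex hull of $\pm\cX$ as in~\cite{NN}, show that if $R(\cX)=1$
then with probability $0.99$, for all $Y$,
\begin{equation}
\label{eq:known}
\Big|\frac{\marg(A\cX,Y)}{\sqrt k}-\marg(\cX,Y)\Big|
\le C\,\frac{\omega}{\sqrt k}.
\end{equation}
Here $\omega\le\sqrt{2\log(2n)}$ is the Gaussian width of $\pm\cX$.
For general sets of size $n$, this says nothing about $\eps$-partitions once
$\lambda$ exceeds a constant.

We prove that with probability at least $1-4e^{-k/4}$, every $\eps$-partition of
$A\cX$ is an $\Omega(\eps/F(\lambda))$-partition of $\cX$
(Theorem~\ref{thm:main}). There is no assumption relating $n$, $d$, $k$
and~$\eps$. Since $\lambda\le1/\eps$, the guarantee is never worse than
\[
\Omega\Big(\frac{\eps^{3/2}}{\sqrt{\log(2/\eps)}}\Big).
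\]

\textbf{(ii) Spurious margin (Section~\ref{sec:spur}).}
It is known from projection pursuit that a search over directions can find
structure in pure noise~\cite{BKN}. We show that this effect can be used to
inflate margins by exactly the factor allowed in part (i)
(Theorem~\ref{thm:sharp}). The bound $\eps^{3/2}/\sqrt{\log(2/\eps)}$ is sharp
for every $k\ge20$, and the bound $\eps/F(\lambda)$ is sharp for every $n\ge2$ when
$k\ge\log(2/\eps)/\eps^2$. The extremal set consists of two translates of an
orthonormal system.

\textbf{(iii) Correcting a few labels (Section~\ref{sec:correct}).}
The loss in part (ii) is always due to a small set of points. If
$k\ge C/\eps^2$, then with high probability every $\eps$-partition of $A\cX$
becomes an $\Omega(\eps)$-partition of all of $\cX$ after an
$e^{-\Omega(\eps^2k)}$ fraction of its labels is changed
(Theorem~\ref{thm:correct}).

\textbf{Summary.}
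As long as $\log n=O(\eps^2k)$, a random projection inflates the margin to $\eps$
by at most a constant factor. Beyond this point the worst factor grows roughly
like $(\log n)^{1/4}$. It stops growing when $\log n$ reaches $k$, at the value
$\Theta\big(\sqrt{\log(2/\eps)/\eps}\big)$.

\section{A Single Random Hyperplane}
\label{sec:one}

We first fix notation. Logarithms are natural, and $c,C$ are positive absolute
constants that may change between occurrences. We write $\gamma$ for the standard
Gaussian measure on $\RR^d$, and $g$ for a vector distributed according to it.
For a set $\cX$ of radius $1$, let
\[
\|v\|_{\cX}=\max_{x\in\cX}|v\cdot x|\le\|v\|
\qquad\text{and}\qquad
\omega=\E\|g\|_{\cX}.
\]
Then $\sqrt{2/\pi}\le\omega\le\sqrt{2\log(2n)}$.

We use two standard estimates. The first is Gaussian concentration: if $f$ is an
$L$-Lipschitz function of a standard Gaussian vector, then
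$\E e^{s(f-\E f)}\le e^{s^2L^2/2}$ for all real $s$. In particular, each of the
events $f\ge\E f+t$ and $f\le\E f-t$ has probability at most $e^{-t^2/(2L^2)}$.
The second is the Chernoff bound for the $\chi^2$ distribution: for a fixed unit
vector $v$,
\begin{equation}
\label{eq:chi}
\Pr\big[\|Av\|\le\sqrt k/2\big]\le(e^{3/4}/4)^{k/2}\le e^{-k/4}.
\end{equation}
We also need the following special case of Harg\'e's inequality.

\medskip

\begin{theorem}[\cite{Harge}]
\label{thm:harge}
Let $K\subset\RR^d$ be convex with $\gamma(K)>0$, and let $w=\E[g\mid g\in K]$.
For every convex $f:\RR^d\to\RR$,
\[
\E[f(g-w)\mid g\in K]\le\E f(g).
\]
\end{theorem}

Suppose that $g$ happens to satisfy $|g\cdot x|\ge b$ for all $x\in\cX$.
The vector $g$ itself certifies a margin of only about $b/\sqrt d$ for the
partition $Y_g(x)=\sign(g\cdot x)$. The next lemma says that a much better
separator is very likely to exist.

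\medskip

\begin{lem}[Random hyperplanes with a gap]
\label{lem:gap}
Let $R(\cX)=1$, $b>0$ and $r\ge8$. Let
\[
E=\Big\{g\in\RR^d:\ \min_{x\in\cX}|g\cdot x|\ge b
\ \text{ and }\ \marg(\cX,Y_g)\le b/r\Big\}.
\]
Then $\gamma(E)\le2e^{-\eta r^2/4}$, where $\eta=b/(b+4\omega)$.
\end{lem}

The set $E$ is a union of convex cells, one for each partition. We move most of
each cell towards the origin, which increases its measure, and use the gap to
keep the moved cells disjoint. Comparing the Gaussian measures of disjoint
translates is the idea behind the usual proof of the dual Sudakov
inequality~\cite[Section 3.3]{LT}. Here each cell is moved along its own
centroid, and Theorem~\ref{thm:harge} allows a move that can be much longer than
the gap.

\begin{proof}
The set $E$ is the union of the cells
\[
K_Y=\{g:\ Y(x)\,g\cdot x\ge b\text{ for all }x\in\cX\}
\]
over all $Y$ with $\marg(\cX,Y)\le b/r$. Fix such a $Y$ with $\gamma(K_Y)>0$, and
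let $w=\E[g\mid g\in K_Y]$. Since $K_Y$ is closed and convex, $w\in K_Y$.
So $\marg(\cX,Y)\ge b/\|w\|$, and therefore $\|w\|\ge r$.

By Theorem~\ref{thm:harge},
\[
\E\big[\|g-w\|_{\cX}\mid g\in K_Y\big]\le\omega
\qquad\text{and}\qquad
\E\big[(w\cdot(g-w))^2\mid g\in K_Y\big]\le\|w\|^2 .
\]
Two applications of Markov's inequality show that the set
\[
K'_Y=\big\{g\in K_Y:\ \|g-w\|_{\cX}<4\omega,\ \ w\cdot g\ge\|w\|^2-2\|w\|\big\}
\]
has measure at least $\gamma(K_Y)/2$. Let $L_Y=K'_Y-\eta w$.

\emph{Part I: The sets $L_Y$ are disjoint.}
For $g\in K'_Y$ and $x\in\cX$,
\[
Y(x)(g-\eta w)\cdot x=(1-\eta)Y(x)\,g\cdot x+\eta Y(x)(g-w)\cdot x
>(1-\eta)b-4\eta\omega=0 .
\]
Thus every vector in $L_Y$ induces the partition $Y$.

\emph{Part II: The sets $L_Y$ are large.}
For $g\in K'_Y$, the ratio between the Gaussian densities at $g-\eta w$ and at
$g$ is
\[
\exp\big(\eta\,w\cdot g-\eta^2\|w\|^2/2\big)
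\ge\exp\big(\eta(\|w\|^2/2-2\|w\|)\big)\ge e^{\eta r^2/4},
\]
where we used $\eta\le1$ and $\|w\|\ge r\ge8$. Hence
$\gamma(L_Y)\ge\frac12e^{\eta r^2/4}\gamma(K_Y)$.

Summing over $Y$ gives
$1\ge\sum_Y\gamma(L_Y)\ge\frac12e^{\eta r^2/4}\gamma(E)$.
\end{proof}

\section{Lifting Robust Concepts}
\label{sec:lift}

A unit vector $u\in\RR^k$ induces on $A\cX$ the same partition that $A^Tu$
induces on $\cX$. For a fixed $u$, the vector $A^Tu$ is standard Gaussian, so
Lemma~\ref{lem:gap} applies to it. A volume argument handles all $u$ at once.

\medskip

\begin{theorem}
\label{thm:abs}
Let $R(\cX)=1$ and $a>0$. With probability at least $1-2e^{-k}$, every $Y$ with
$\marg(A\cX,Y)\ge a$ satisfies
\[
\marg(\cX,Y)\ge\frac{c\,a}{\sqrt k\;F(\omega/a)} .
\]
\end{theorem}

\begin{proof}
Set
\[
b=\frac a4,\qquad\eta=\frac{b}{b+4\omega},\qquad
\rho=\frac{a}{a+12\omega},\qquad r^2=\frac{64k}{\eta}\log\frac4\rho .
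\]
Then $r\ge8$. Since $1/\eta=1+16\omega/a$ and $1/\rho=1+12\omega/a$, we also have
$r\le C\sqrt k\,F(\omega/a)$. Call $A$ \emph{bad} if there is $Y$ with
$\marg(A\cX,Y)\ge a$ and $\marg(\cX,Y)\le b/r$. It suffices to show that $A$ is
bad with probability at most $2e^{-k}$.

Let $B$ be the unit ball of $\RR^k$, let $\xi$ be uniform in $B$, and define
$\psi(A)=\E_\xi\|A^T\xi\|_{\cX}$. Then $\E\psi(A)=\omega\,\E\|\xi\|\le\omega$.
The function $\psi$ is $(1/\sqrt k)$-Lipschitz in the Frobenius norm, because
\[
|\psi(A)-\psi(A')|\le\big(\E_\xi\|(A-A')^T\xi\|^2\big)^{1/2}
\le\|A-A'\|_F/\sqrt k .
\]
Since $2\omega\ge\sqrt2$, concentration gives $\Pr[\psi(A)>3\omega]\le e^{-k}$.

Let $E$ be the set from Lemma~\ref{lem:gap}. Let $V(A)$ be the fraction, by
volume, of the vectors $u\in2B$ for which $A^Tu/\|u\|\in E$. By Fubini's theorem
and the lemma,
\[
\E V(A)=\gamma(E)\le2(\rho/4)^{16k}.
\]

Now assume that $A$ is bad and that $\psi(A)\le3\omega$. Take $Y$ as in the
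definition of a bad matrix, and $u_0\in B$ with $Y(x)\,u_0\cdot Ax\ge a$ for all
$x$. At least half of the vectors $\xi\in B$ satisfy
$\|A^T\xi\|_{\cX}\le6\omega$. For each of them, $u=u_0+\rho\xi$ belongs to $2B$,
and for all $x\in\cX$,
\[
Y(x)\,(A^Tu)\cdot x\ge a-6\rho\omega\ge a/2 .
\]
It follows that $u\neq0$ and that $A^Tu/\|u\|\in K_Y\subset E$.
Thus $V(A)\ge\frac12(\rho/2)^k$. By Markov's inequality, this has probability at
most $4(2/\rho)^k(\rho/4)^{16k}\le e^{-k}$.
\end{proof}

A set of large width has an image of large radius. This removes the dependence
on the width, and gives our main theorem.

\medskip

\begin{theorem}[Lifting]
\label{thm:main}
Let $\cX\subset\RR^d$ be a set of size $n$, and let $\lambda$ be as
in~\eqref{eq:lambda}. With probability at least $1-4e^{-k/4}$, every
$\eps$-partition of $A\cX$ is a $(c\,\eps/F(\lambda))$-partition of $\cX$.
In particular, it is a
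$\big(c\,\eps^{3/2}/\sqrt{\log(2/\eps)}\big)$-partition of $\cX$.
\end{theorem}

\begin{proof}
By scaling, assume that $R(\cX)=1$. By~\eqref{eq:chi}, we have
$R(A\cX)\ge\sqrt k/2$ except with probability $e^{-k/4}$. If $g$ is the first row
of $A$, then $R(A\cX)\ge\|g\|_{\cX}\ge\omega-\sqrt k$ except with probability
$e^{-k/2}$. Adding four times the first inequality to the second,
\[
R(A\cX)\ge(\sqrt k+\omega)/5 .
\]
On this event, every $\eps$-partition of $A\cX$ has margin at least
$a=\eps(\sqrt k+\omega)/5$. Apply Theorem~\ref{thm:abs} with this $a$, and note
that
\[
\frac a{\sqrt k}\ge\frac\eps5,\qquad
\frac\omega a\le\frac5\eps\min\Big\{1,\frac\omega{\sqrt k}\Big\}\le8\lambda,
\qquad F(8\lambda)\le CF(\lambda).
\]
The last assertion follows from $\lambda\le1/\eps$.
\end{proof}

Together with Novikoff's theorem, this gives a statement about the perceptron's
compression. With high probability, every $\eps$-partition of $A\cX$, however it
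was found, is learnt by the perceptron on the original points within
$O(\eps^{-3}\log(2/\eps))$ updates.

The next example shows that Theorem~\ref{thm:main} cannot be deduced, as
\eqref{eq:known} is, from the preservation of norms. It matters that the
hyperplane is far from \emph{all} points of the image.

\medskip

\begin{example}
Let $\cX=\{e_0,\sigma e_1,\ldots,\sigma e_m\}$ with $\sigma=\sqrt{k/\log m}$, and
let $m\to\infty$ with $k$ fixed. The longest of the vectors $A(\sigma e_i)$ has
norm $(1+o(1))\sqrt{2k}$, which is typically comparable to $R(A\cX)$. Its
preimage has norm $\sigma\to0$. So no bound independent of $n$ holds for
labellings of subsets of $\cX$.
\end{example}

In the Johnson--Lindenstrauss lemma, Gaussian entries may be replaced by random
signs. Here they may not.

\medskip

\begin{example}
Let $\cX=\{e_1,\ldots,e_n\}$, and let $M$ be any $k\times n$ sign matrix. The
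first row of $M$ is a $(1/\sqrt k)$-partition of $M\cX$, and its margin on $\cX$
is $1/\sqrt n$.
\end{example}

\medskip

\begin{rem}
When $\log n\gg k$, the radius of $A\cX$ may be much larger than
$\sqrt k\,R(\cX)$. We do not know whether the bound
$\eps^{3/2}/\sqrt{\log(2/\eps)}$ then holds under the weaker assumption
$\marg(A\cX,Y)\ge\eps\sqrt k\,R(\cX)$.
\end{rem}

\section{Spurious Margin}
\label{sec:spur}

Both bounds in Theorem~\ref{thm:main} are optimal up to the constant $c$.

\medskip

\begin{theorem}[Sharpness]
\label{thm:sharp}
In each of the following cases there is a set $\cX$ so that, with probability at
least $0.9$, some $\eps$-partition $Y$ of $A\cX$ has
$\marg(\cX,Y)\le\mu R(\cX)$.
\begin{enumerate}[label=(\roman*)]
\item $k\ge20$ and $\mu=C\eps^{3/2}/\sqrt{\log(2/\eps)}$.
\item $k\ge\log(2/\eps)/\eps^2$, $n\ge2$ and $\mu=C\eps/F(\lambda)$, with
$\lambda$ as in~\eqref{eq:lambda}. In this case $|\cX|\le n$.
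\end{enumerate}
\end{theorem}

The idea is as follows. A pair of points $e_i-\theta_1e_0$ and $e_i-\theta_2e_0$
with opposite labels forces the ratio $w_i/w_0$ of a separator $w$ into the
interval $(\theta_1,\theta_2)$. If this interval is narrow and there are many such
pairs, the margin is small. In the image, the role of $w_i$ is played by
$u\cdot Ae_i$. We place the interval slightly above the typical maximum of these
numbers, so that it is usually empty. There are enough directions $u$ for one of
them to put many of the numbers in the middle of the interval, and none near its
ends.

Let $\eta_0=20^{-6}$. For $k\ge20$, $0<\eta\le\eta_0$ and $T>0$, write
\[
h=\eta T^2,\qquad s=\Big\lfloor\frac{k\log(1/\eta)}{48h}\Big\rfloor,\qquad
\eps_1=\frac{\eta T}{12(\sqrt k+T)} .
\]

\begin{lem}
\label{lem:con}
Assume that $s\ge1$ and $h\ge\log(100s)$. There is a set $\cX$ of size at most
$e^{T^2}$ so that, with probability at least $0.9$, some $\eps_1$-partition $Y$
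of $A\cX$ satisfies
\[
\frac{\marg(\cX,Y)}{R(\cX)}\le500\,\eps_1\sqrt{\frac{\eta}{\log(1/\eta)}} .
\]
\end{lem}

The proof uses a few estimates on a standard normal variable $Z$, whose density
we denote by $\varphi$. Let
\[
J=[(1+2\eta)T,(1+3\eta)T],\quad p=\Pr[Z\in J],\quad
q=\frac{\varphi(T)}T,\quad m=\Big\lfloor\frac1{100sq}\Big\rfloor .
\]
Recall that $\Pr[Z>T]\le q$. The following claim is proved in
Appendix~\ref{app:tails}.

\medskip

\begin{claim}
\label{clm:tails}
Under the assumptions of Lemma~\ref{lem:con}:
\begin{enumerate}[label=(\alph*)]
\item $m\ge1$ and $sm\le e^{T^2}/100$.
\item $mp\ge e^{-6h}$.
\item If $Z,Z'$ are jointly Gaussian standard normal variables with correlation
in $(-1,1-50\eta]$, then $\Pr[Z\in J,\ Z'\in J]\le mp^2/(100s)$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:con}]
Let $e_0,e_1,\ldots,e_{sm}$ be the standard basis of $\RR^{sm+1}$, and divide the
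indices $1,\ldots,sm$ into $s$ groups of size $m$. Define
\[
\theta_1=(1+\eta)\frac{4T}{\sqrt k},\qquad
\theta_2=(1+4\eta)\frac{4T}{\sqrt k},\qquad
\cX=\{e_i-\theta_1e_0,\ e_i-\theta_2e_0:\ 1\le i\le sm\}.
\]
By Claim~\ref{clm:tails}(a), $|\cX|\le e^{T^2}$. The columns $a_i=Ae_i$ are
independent standard Gaussian vectors in $\RR^k$. Except with probability
$e^{-k/4}+e^{-k/2}<0.01$, we have $\sqrt k/2\le\|a_0\|\le2\sqrt k$.
Fix such an $a_0$.

\emph{Part I: Finding a direction.}
The unit vectors $u$ with $u\cdot a_0=\sqrt k/4$ form a sphere of radius at least
$1/2$ in an affine hyperplane. This sphere projects orthogonally onto a
$(k-2)$-dimensional ball of the same radius. Take a maximal
$10\sqrt\eta$-separated subset of the ball, and lift each of its points to the
sphere. By comparing volumes, the resulting set $U$ has size
\[
|U|\ge(20\sqrt\eta)^{-(k-2)}\ge\eta^{-(k-2)/3}\ge\eta^{-k/4}.
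\]
Distinct $u,u'\in U$ satisfy $-1<u\cdot u'\le1-50\eta$.

Call $u\in U$ \emph{good} if each group contains exactly one index $i$ with
$u\cdot a_i\in J$, and all the remaining indices $i\ge1$ have $u\cdot a_i\le T$.
Let $N$ be the number of good vectors. Since $smq\le0.01$,
\[
\Pr[u\text{ is good}]\ge(mp)^s(1-q)^{sm}\ge0.99\,(mp)^s .
\]
By Claim~\ref{clm:tails}(b) and the choice of $s$,
\[
\E N\ge0.99\,\eta^{-k/4}e^{-6hs}\ge0.99\,\eta^{-k/8}\ge100 .
\]
If $u\ne u'$ are both good, then each group contains indices $i,i'$, possibly
equal, with $u\cdot a_i\in J$ and $u'\cdot a_{i'}\in J$. The groups are
independent, so Claim~\ref{clm:tails}(c) gives
\[
\Pr[u,u'\text{ are good}]\le\Big(m^2p^2+m\cdot\frac{mp^2}{100s}\Big)^s
\le1.02\,(mp)^{2s}.
\]
Therefore $\E N^2/(\E N)^2\le0.01+1.02/0.99^2<1.06$. By Cauchy--Schwarz, a good
vector exists with probability at least $0.94$.

\emph{Part II: The margin in the image is large.}
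Let $u$ be good, and let $I$ be the set of the $s$ indices $i \ge 1$ with
$u\cdot a_i\in J$. Let $Y$ be $1$ on the points $e_i-\theta_1e_0$ with $i\in I$,
and $-1$ on all other points. Since
\[
u\cdot A(e_i-\theta_1e_0)=u\cdot a_i-(1+\eta)T,\qquad
u\cdot A(e_i-\theta_2e_0)=u\cdot a_i-(1+4\eta)T,
\]
we have $\marg(A\cX,Y)\ge\eta T$. Except with probability
$sm\,e^{-2T^2}\le0.01$, all $i\ge1$ satisfy $\|a_i\|\le\sqrt k+2T$. Also
$\theta_2\|a_0\|\le10T$. So $R(A\cX)\le12(\sqrt k+T)$, and $Y$ is an
$\eps_1$-partition of $A\cX$. The three failure probabilities add up to less
than $0.1$.

\emph{Part III: The original margin is small.}
Let $\kappa=\marg(\cX,Y)$, attained by a vector $w$ with $\|w\|\le1$. For
$i\in I$,
\[
w_i-\theta_1w_0\ge\kappa\qquad\text{and}\qquad w_i-\theta_2w_0\le-\kappa .
\]
Hence $w_0\ge2\kappa/(\theta_2-\theta_1)$, and so
$w_i\ge\theta_1w_0\ge\kappa/(2\eta)$. As this holds for $s$ coordinates,
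$\kappa\le2\eta/\sqrt s$. In addition,
$R(\cX)\ge\max\{1,\theta_1\}\ge(\sqrt k+T)/(2\sqrt k)$. Using
$s\ge k\log(1/\eta)/(96\eta T^2)$, we conclude that
\[
\frac\kappa{R(\cX)}\le\frac{48\,\eps_1\sqrt k}{T\sqrt s}
\le48\,\eps_1\sqrt{\frac{96\,\eta}{\log(1/\eta)}}
\le500\,\eps_1\sqrt{\frac\eta{\log(1/\eta)}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $\cX=\{e_1,\eps e_1\}$ and $Y\equiv1$, the ratio between margin and radius is
$\eps$ both before and after the projection. By choosing $C$ large, we may thus
assume that $\eps$ is smaller than any given constant in case (i), and that
$\lambda$ is larger than any given constant in case (ii).

(i) Take $\eta=24\eps$ and $T^2=k\log(1/\eta)/(48\eta)$. Then $s=1$ and
$h=k\log(1/\eta)/48\ge\log100$. Since $T\ge\sqrt k$, we have
$\eps\le\eps_1\le2\eps$. Now apply Lemma~\ref{lem:con}.

(ii) Since $\eps\le1/\lambda$ is small, $k\ge20$. Take
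$T=\min\{\sqrt k,\sqrt{\log n}\}$ and $\eta=24\eps\sqrt k/T$. Then
$e^{T^2}\le n$ and $\eps\le\eps_1\le2\eps$. From
$T\le\lambda\eps\sqrt k\le\sqrt2\,T$ we get
\[
24/\lambda\le\eta\le34/\lambda\qquad\text{and}\qquad h\ge16\lambda\eps^2k .
\]
We have $s\ge1$ because $h\le\eta k$. We have $s\le1/(100\eps^2)$ because
$\log(1/\eta)\le\lambda$. So $\log(100s)\le2\log(1/\eps)\le h$ by the assumption
on $k$. Lemma~\ref{lem:con} applies, and its bound is at most
$C\eps/F(\lambda)$.
\end{proof}

\section{Correcting a Few Labels}
\label{sec:correct}

In the construction above, the small margin is caused by $s$ pairs out of
exponentially many points. The next theorem shows that this is the general
situation. The corrected partition has a large margin on all of $\cX$, including
the points whose labels were changed.

\medskip

\begin{theorem}[Correction]
\label{thm:correct}
Let $R(\cX)=1$ and $k\ge200/\eps^2$. With probability at least $1-e^{-k/100}$,
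every $Y$ with $\marg(A\cX,Y)\ge\eps\sqrt k$ differs from some
$(\eps/2)$-partition of $\cX$ on at most $n\,e^{-\eps^2k/100}$ points.
\end{theorem}

By~\eqref{eq:chi}, this covers all $2\eps$-partitions of $A\cX$, except with an
additional probability of $e^{-k/4}$.

The proof passes to an event on which the label of every point is nearly
determined. Similar steps appear in the stable regularity lemma~\cite{MS} and in
globally stable learning~\cite{BLM}, where progress is measured by the
Littlestone dimension. We measure it by the squared norm of the average
separator.

\begin{proof}
Let $a=\eps\sqrt k$ and $\beta=e^{1-a^2/50}$. Since $a^2\ge200$, we have
$\beta\le e^{-a^2/100}$ and $\beta\le e^{-3}$. Let $\Omega$ be the event that
some $Y$ with $\marg(A\cX,Y)\ge a$ differs from every $(\eps/2)$-partition of
$\cX$ on more than $\beta n$ points. Assume towards a contradiction that
$\Pr[\Omega]>e^{-k/100}$.

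For $A\in\Omega$, let $Y_A$ be the first such $Y$ in some fixed order, and let
$u_A$ be the unit vector of maximum margin for $Y_A$ on $A\cX$. Thus
\begin{equation}
\label{eq:sep}
Y_A(x)\,(A^Tu_A)\cdot x\ge a\qquad\text{for all }x\in\cX .
\end{equation}
Consider the finitely many events $S\subset\Omega$ of positive probability that
are unions of events of the form $\{Y_A=Y\}$. For each of them define
\[
w(S)=\E[A^Tu_A\mid S]\qquad\text{and}\qquad
\Psi(S)=\log\Pr[S]+\frac{\|w(S)\|^2}{100}.
\]
Fix $S$ that maximizes $\Psi$, and write $w=w(S)$ and $\ell=\log(1/\Pr[S])$.

\emph{Part I: The vector $w$ is short.}
Since $\Psi(S)\ge\Psi(\Omega)\ge-k/100$, we have $\ell\le(k+\|w\|^2)/100$.
Let $v$ be a unit vector with $w\cdot v=\|w\|$. The function $\|Av\|$ is
$1$-Lipschitz in $A$, and its mean is at most $\sqrt k$. By Jensen's inequality
and concentration, for all $t>0$,
\[
t\,\E\big[\|Av\|-\sqrt k\mid S\big]
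\le\log\E\big[e^{t(\|Av\|-\sqrt k)}\mid S\big]\le\ell+t^2/2 .
\]
Optimizing over $t$,
\[
\|w\|=\E[u_A\cdot Av\mid S]\le\sqrt k+\sqrt{2\ell}
\le\sqrt k+\tfrac{\sqrt2}{10}\big(\sqrt k+\|w\|\big).
\]
Hence $\|w\|\le\frac32\sqrt k$.

\emph{Part II: Every label is nearly determined.}
Fix $x\in\cX$. Let $Y^*(x)$ be a most likely value of $Y_A(x)$ given $S$, and let
$p\le1/2$ be the conditional probability of the other value. We claim that
\begin{equation}
\label{eq:maj}
p\le\beta\qquad\text{and}\qquad Y^*(x)\,w\cdot x\ge3a/4 .
\end{equation}
If $p=0$, this follows from~\eqref{eq:sep}. Otherwise, split $S$ into the event
$S_0$ on which $Y_A(x)=Y^*(x)$ and its complement $S_1$ in $S$. Let
$\Delta=\|w(S_0)-w(S_1)\|$. By~\eqref{eq:sep} and $\|x\|\le1$, we have
$\Delta\ge2a$. Since $w=(1-p)w(S_0)+p\,w(S_1)$,
\[
(1-p)\Psi(S_0)+p\Psi(S_1)=\Psi(S)-H(p)+\frac{p(1-p)\Delta^2}{100},
\]
where $H(p)=-p\log p-(1-p)\log(1-p)\le p\log(e/p)$. By maximality, the left-hand
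side is at most $\Psi(S)$. So $\log(e/p)\ge\Delta^2/200$, that is,
\[
p\le e^{1-\Delta^2/200}\le\beta .
\]
The function $\Delta e^{-\Delta^2/200}$ decreases for $\Delta\ge10$, and
$2a\ge10$. Therefore
\[
\|w-w(S_0)\|=p\Delta\le2a\beta\le a/4 .
\]
As $Y^*(x)\,w(S_0)\cdot x\ge a$, this proves~\eqref{eq:maj}.

The two parts give $\marg(\cX,Y^*)\ge\frac{3a/4}{3\sqrt k/2}=\eps/2$. Given $S$,
the expected number of points on which $Y_A$ and $Y^*$ differ is at most
$\beta n$. So for some $A\in S$ they differ on at most $\beta n$ points,
contradicting the choice of $Y_A$.
\end{proof}

\begin{rem}
When $k>100\log(n)/\eps^2$ no label is changed, and we recover the known range
given by~\eqref{eq:known}. For small $\eps$ and $k\ge\log(2/\eps)/\eps^2$, the
exponent $\eps^2k$ is optimal up to a constant factor. Indeed, apply
Theorem~\ref{thm:sharp}(ii) with $2\eps$ in place of $\eps$ and with $\lambda$ a
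large constant. It gives a set of $e^{O(\eps^2k)}$ points on which, with constant
probability, at least one label must be changed.
\end{rem}

\appendix

\section{The Gaussian tail estimates}
\label{app:tails}

Here we prove Claim~\ref{clm:tails}. The assumptions give $e^h\ge100s$, and so
$h\ge4$ and $T^2=h/\eta\ge2h\ge8$.

(a) We have $q\le e^{-T^2/2}\le e^{-h}\le1/(100s)$, so $m\ge1$. Since
$\sqrt{2\pi}\,T\le e^{T^2/2}$ for $T\ge2$,
\[
sm\le\frac1{100q}=\frac{\sqrt{2\pi}\,Te^{T^2/2}}{100}\le\frac{e^{T^2}}{100}.
\]

(b) The interval $J$ has length $\eta T$, so
\[
p\ge\eta T\,\varphi((1+3\eta)T)=hq\,e^{-3h-9\eta h/2}\ge q\,e^{-4h}.
\]
Since $m\ge1$, we also have $m\ge1/(200sq)\ge e^{-2h}/q$. Hence $mp\ge e^{-6h}$.

(c) Let $\tau$ be the correlation. If $Z,Z'\in J$, then the standard normal
variable $(Z+Z')/\sqrt{2+2\tau}$ is at least $T'=T\sqrt{2/(1+\tau)}$. Now
\[
T'^2-T^2=T^2\,\frac{1-\tau}{1+\tau}\ge25h .
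\]
The proof of (b) gives $mp^2\ge q\,e^{-10h}$. Therefore
\[
\Pr[Z\in J,\ Z'\in J]\le\frac{\varphi(T')}{T'}\le q\,e^{-25h/2}
\le e^{-h}\,mp^2\le\frac{mp^2}{100s}.
\]

\end{document}
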